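# The Cost of Deciding Uniqueness in Multidimensional Harmonic Retrieval with Amplitudes of Full Column Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Multidimensional Harmonic Retrieval (MHR) with $N$ modes, $D$ samples per snapshot, exact data and an amplitude matrix of full column rank. Uniqueness of a decomposition with Gaussian rational generators can be decided in time $N^{O(N)}$ times a polynomial in the input length. We prove that the factor $N^{O(N)}$ cannot be replaced by $N^{o(N)}$ unless the Exponential Time Hypothesis (ETH) fails. This holds for every fixed number $I\ge2$ of samples per mode, even with unit norm generators. Under ETH the worst-case cost on such grids is therefore $D^{\Theta(\log\log D)}$, up to a polynomial in the input length. Under randomized ETH, the same is true for computing a decomposition that is known to be unique. We also give a sufficient rank condition with at most $(N+1)^ND$ columns that holds generically for up to $D-N-1$ harmonics. Without any hypothesis, we show that on grids with $N\ge24$ equal sides every rank condition with polynomial entries that generically certifies uniqueness of this many damped harmonics has size times degree at least $(\lfloor N/6\rfloor-3)!$. The lower bounds rest on a construction that turns the solutions of a polynomial system into the extra harmonics in the span of known ones.**

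***Index Terms*—multidimensional harmonic retrieval, uniqueness, Vandermonde matrix, polynomial systems, exponential time hypothesis.**

## I. Introduction

MHR asks for the generators of a sum of $R$ exponentials in $N$ variables, observed on an $I_1\times\dots\times I_N$ grid in one or more snapshots. It underlies parameter estimation in array processing, channel sounding and spectroscopy. Write $D=\prod_nI_n$. The early uniqueness results [2], [3] rest on the shift-invariance of one mode. For amplitudes of full column rank they generically reach $R\le(1-1/\max_nI_n)D$.

Sørensen and De Lathauwer [1] used all modes at once, through a coupled Canonical Polyadic Decomposition (CPD). For amplitudes of full column rank they obtained the generic bound
$$R\le D-N-1\tag{1}$$
together with deterministic conditions. Their condition (34) is necessary and sufficient, apart from solutions at infinity, but comes without a procedure for checking it. Their rank condition (35) is cheap but only sufficient. On a $3\times3\times3\times3$ grid it reaches 73 harmonics, whereas (1) allows 76. This leaves open whether the whole MHR structure can be exploited at polynomial cost.

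Related work does not settle the question. Hierarchies of rank conditions for CPD and for linear sections of varieties appear in [4]–[6]. Finding a rank-one matrix in a given subspace is NP-hard [7], [8], and tensor rank is as hard as solving polynomial equations [9]. These hardness results use long unstructured modes, while a Vandermonde mode has a single parameter. Moreover, the subspace in a uniqueness problem is special, since it comes with a basis of known solutions.

We show that exploiting the whole structure costs a factor $N^{\Theta(N)}$. The amplitude matrix has full column rank throughout, and $L$ denotes the input length.

1. Uniqueness can be decided, and a unique decomposition computed, in time $N^{O(N)}L^{O(1)}$ (Theorem III.1). This is polynomial if $N$ is fixed, or if all $I_n\ge N^\epsilon$ for a fixed $\epsilon>0$.
2. Let all $I_n$ equal $I$, where $I\ge2$ is fixed or $I=N^{o(1)}$. Under ETH, uniqueness cannot be decided in time $N^{o(N)}L^{O(1)}$. Under randomized ETH, a unique decomposition cannot be computed in that time (Theorem V.1).
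3. One rank condition with at most $(N+1)^ND$ columns reaches (1) generically (Theorem III.2). On grids with equal sides, every rank condition with polynomial entries that reaches (1) for damped harmonics has size times degree $N^{\Omega(N)}$ (Theorem V.3). This bound is unconditional.

The upper bounds apply standard tools. The main contribution is the lower bounds and the realization theorem behind them (Theorem IV.3).

Section II collects the prerequisites and Section III proves the upper bounds. Section IV connects polynomial systems with MHR uniqueness, and Section V derives the lower bounds. Section VI discusses related results and limitations. Section VII concludes.

*Notation:* We put $d_n=I_n-1\ge1$, $\mathbf d=(d_1,\dots,d_N)$ and $[m]=\{1,\dots,m\}$. The Kronecker product is $\otimes$ and the imaginary unit is $\mathrm i$. Spans are taken over $\mathbb C$. A property is generic if it holds on a nonempty Zariski open set. Inputs are explicit matrices over $\mathbb Q(\mathrm i)$ with $D$ rows, so that $L\ge D$. Time is counted in bit operations.

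## II. Algebraic Foundations

### A. Harmonics and forms

Let $\mathbb P^1=\mathbb C\cup\{\infty\}$ and $\Omega_N=(\mathbb P^1)^N$. In a mode with $d+1$ samples, put
$$\mathbf a(t)=[1,t,\dots,t^d]^T,\qquad \mathbf a(\infty)=[0,\dots,0,1]^T .$$
Any $d+1$ of these vectors, taken at distinct points, are independent. Hence, in such a basis, every other $\mathbf a(t)$ has only nonzero coordinates.

For $p\in\Omega_N$ let $\mathbf a(p)=\mathbf a(p_1)\otimes\dots\otimes\mathbf a(p_N)\in V_N:=\mathbb C^D$. A *harmonic* is a nonzero multiple of some $\mathbf a(p)$, and we identify it with $p$. For $Z\subset\Omega_N$, let $\langle Z\rangle$ be the span of its harmonics. A harmonic in $\langle Z\rangle$ that is not in $Z$ is *spurious*. A finite set is *clean* if its harmonics are independent and it has no spurious harmonic. It is *rational* if all its coordinates lie in $\mathbb Q\cup\{\infty\}$.

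A polynomial is read on $\Omega_N$ as a multihomogeneous form, by writing $t_n=\beta_n/\alpha_n$. For example, $t_n-s$ stands for $\beta_n-s\alpha_n$. The forms of multidegree $\mathbf d$ are the linear functionals on $V_N$, through $f(\mathbf a(p))=f(p)$.

Given forms of multidegree at most $\mathbf d$, their *solution space* is the subspace of $V_N$ annihilated by all their multiples of multidegree $\mathbf d$. Its harmonics are exactly the common zeros of the forms. In particular, a form of multidegree at most $\mathbf d$ that vanishes on $Z$ vanishes at every harmonic in $\langle Z\rangle$.

A Möbius map in each mode induces a linear automorphism of $V_N$ that permutes the harmonics. We will use
$$t\mapsto z=\frac{1+\mathrm it}{1-\mathrm it},\tag{2}$$
which sends $\mathbb Q\cup\{\infty\}$ to points of $\mathbb Q(\mathrm i)$ on the unit circle.

### B. Uniqueness

The MHR model is
$$\mathbf X=\sum_{r=1}^R\mathbf a(z_r)\mathbf c_r^T=\mathbf A\mathbf C^T\in\mathbb C^{D\times M},\qquad Z=\{z_1,\dots,z_R\},\tag{3}$$
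where $\mathbf C$ has full column rank. In the *damped* model all $z_r\in\mathbb C^N$ are admissible. In the *undamped* model we require $|z_{r,n}|=1$. The decomposition is *unique* if every decomposition with at most $R$ admissible terms equals it up to order. The next lemma is well known [1], [10].

**Lemma II.1.** *Decomposition (3) is unique if and only if $\mathbf A$ has full column rank and $Z$ has no admissible spurious harmonic.*

*Proof.* The column space of $\mathbf X$ is $\langle Z\rangle$. If $\mathbf A$ is rank deficient, there is a shorter decomposition. Otherwise the decompositions with at most $R$ terms correspond to the bases of $\langle Z\rangle$ that consist of admissible harmonics. By basis exchange, a second such basis exists exactly when an admissible spurious harmonic exists. ∎

In this language, condition (34) of [1] says that $Z$ is clean.

### C. Results from the literature

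**Theorem II.2** ([11, Ch. 13]). *Consider a fixed number of polynomials in $k$ real variables, with degree at most $\delta\ge2$ and integer coefficients of at most $B$ bits. In time $\delta^{O(k)}B^{O(1)}$ one can compute an algebraic point in every connected component of every set defined by prescribing their signs, together with those signs. The points can be approximated at a further cost that is polynomial in this bound and in the number of bits required.*

**Theorem II.3** (trisecant lemma, [12, Prop. 2.6]). *Let $Y$ be an irreducible complex projective variety that spans its ambient space. If $q\le\operatorname{codim}Y$, then the span of $q$ generic points of $Y$ contains no other point of $Y$.*

ETH asserts that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$ [13]. Randomized ETH asserts the same for algorithms with bounded error. A *permutation clique* of a graph on $[m]\times[m]$ is a permutation $\pi$ of $[m]$ such that the vertices $(i,\pi(i))$ are pairwise adjacent.

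**Theorem II.4** ([14, Sec. 2]). *Under ETH, the existence of a permutation clique cannot be decided in time $m^{o(m)}$.*

The proof is a reduction from 3-SAT, so the randomized analogue holds under randomized ETH.

## III. Checking MHR Uniqueness

Suppose that $\mathbf A$ has full column rank. Let $W$ be the space of forms of multidegree $\mathbf d$ that vanish on $Z$. Choose forms $h_1,\dots,h_R$ of this multidegree with $h_r(z_{r'})=\delta_{rr'}$.

### A. An exact procedure

**Theorem III.1.** *In both models the following hold.*

*(a) Given $\mathbf A$, uniqueness of (3) can be decided in time $N^{O(N)}L^{O(1)}$.*

*(b) Given a matrix $\mathbf X$ with a unique decomposition (3), its generators can be computed to $B$ bits in time $N^{O(N)}(LB)^{O(1)}$.*

*Proof.* First check the rank of $\mathbf A$. With $f$ running through a basis of $W$, put
$$F(p)=\sum_f|f(p)|^2,\qquad H(p)=\sum_{r,n}|(p_n-z_{r,n})h_r(p)|^2 .$$
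In the undamped model add $\sum_n(|p_n|^2-1)^2$ to $F$. If $F(p)=0$, then $\mathbf a(p)=\sum_rh_r(p)\mathbf a(z_r)$, so $H(p)=0$ if and only if $p\in Z$. An admissible spurious harmonic is therefore a solution of $F=0$, $H>0$.

To balance the degrees, let $b=\lceil D^{1/N}\rceil$. Introduce variables $p_{n,j}$ for the powers $p_n^{b^j}$ with $b^j\le I_n$, and write all exponents in base $b$. Add the terms $|p_{n,j+1}-p_{n,j}^b|^2$ to $F$. There are now at most $4N$ real variables, and the degrees are at most $4Nb$. Since $b^N\le2^ND$, Theorem II.2 gives (a).

For (b), compute $W$ as the left null space of $\mathbf X$. The zero set of $F$ is then $Z$, and Theorem II.2 finds all its points. ∎

Since $N\le\log_2D$, we always have $N^N\le D^{\log_2\log_2D}$.

### B. A rank condition that reaches the generic bound

Enlarge the grid to $(N+1)d_n+1$ samples in mode $n$. Let $E$ be the space of arrays on this grid all of whose contiguous $I_1\times\dots\times I_N$ blocks lie in $\langle Z\rangle$. It is the null space of a matrix with at most $(N+1)^ND$ columns. The nonzero entries of this matrix can be taken to be signed $R\times R$ minors of $\mathbf A$.

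Call $Z$ *regular* if, for each $r$, the $N$ partial derivatives of $\mathbf a$ at $z_r$ are independent modulo $\langle Z\rangle$. Equivalently, the Jacobian of (3) with respect to the generators and $\mathbf C$ has full column rank.

**Theorem III.2.** *Let $Z\subset\mathbb C^N$ consist of $R$ independent harmonics. Then $\dim E\ge R$, with equality if and only if $Z$ is clean and regular. Equality implies uniqueness of (3) in both models, and it holds generically under (1).*

*Proof.* The space $E$ is the annihilator of all products $fg$, where $f\in W$ and $g$ has multidegree $N\mathbf d$. It contains the $R$ enlarged harmonics of $Z$.

If $p$ is spurious, its enlarged harmonic lies in $E$. Choose $r$ with $h_r(p)\ne0$, and $g$ with $g(z_r)=0\ne g(p)$. Then $gh_r$ vanishes on $Z$ but not at $p$, so $\dim E>R$. If regularity fails in a direction $\xi$ at $z_r$, the same argument applies to the derivative in that direction, with $g(z_r)=0\neq\partial_\xi g(z_r)$.

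Now let $Z$ be clean and regular, and put $\mathcal L=\mathcal O(\mathbf d)$. Then $W$ defines $Z$ as a reduced subscheme of $\Omega_N$. We use the usual Koszul argument [15, App. B]. The sheaves $\mathcal F_j=\bigwedge^{j+1}W\otimes\mathcal L^{N-j}$ form a complex
$$\dots\to\mathcal F_1\to\mathcal F_0\to\mathcal I_Z\otimes\mathcal L^{N+1}\to0 .$$
It is exact outside $Z$, and the map leaving $\mathcal F_0$ is onto. Let $\mathcal K_j$ be the kernel of the map leaving $\mathcal F_j$. The image of $\mathcal F_j$ has finite colength in $\mathcal K_{j-1}$, and $H^j(\mathcal F_j)=0$ for $1\le j\le N$. For these $j$, the vanishing of $H^{j+1}(\mathcal K_j)$ therefore implies that of $H^j(\mathcal K_{j-1})$. Starting from $H^{N+1}(\mathcal K_N)=0$, we obtain $H^1(\mathcal K_0)=0$. Thus the products $fg$ span all forms of multidegree $(N+1)\mathbf d$ that vanish on $Z$, and $\dim E=R$.

Under (1), a generic $Z$ is clean by Theorem II.3. It is also regular. Indeed, $\mathbf a(z_r)$ and its derivatives span a space of dimension $N+1$, and each further generic harmonic increases the dimension until it reaches $D$. ∎

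When $\dim E=R$, the space $E$ is the signal subspace of the enlarged array. Its shift-invariance equations give $N$ commuting matrices whose joint eigenvalues are the $z_r$.

## IV. Connections between Polynomial Systems and MHR

From now on every mode has $I=d+1\ge2$ samples. Given a subspace $U\subset V_n$, we construct known harmonics whose spurious harmonics are those of $U$. The difficulty is that $\dim U$ can be exponential in $n$, while we can afford only $O(n)$ modes.

### A. From a vector to a clean set

We allow $n=0$, in which case $\Omega_0$ is a point and $V_0=\mathbb C$. The empty set is clean.

**Lemma IV.1.** *Let $T=T_1\times\dots\times T_k$ be a rational grid with $|T_i|=I$. Let $Z_s\subset\Omega_n$, $s\in T$, be clean rational sets, and let $\mathbf u$ be a rational vector in*
$$G=\bigoplus_{s\in T}\langle Z_s\rangle\otimes\mathbf a(s).$$
*Then there is a clean rational set $Z\subset\Omega_{n+k}$ with $\mathbf u\in\langle Z\rangle\subset G$. It can be computed in time polynomial in $I^{n+k}$ and the bit size of the data.*

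*Proof.* First let $k=1$. After a rational Möbius change in the last mode we may assume that $\infty\notin T$. The points $(x,s)$ with $x\in Z_s$ give a basis of $G$. For $t\notin T$, all coordinates of $\mathbf a(t)$ in the basis $\{\mathbf a(s)\}$ are nonzero. Hence the other harmonics in $G$ are exactly the remaining points of the lines $\{x\}\times\mathbb P^1$ with $x\in\bigcap_sZ_s$.

Expand $\mathbf u$ in this basis. Its part on such a line is $\mathbf a(x)\otimes\mathbf b$, where $\mathbf b=\sum_sc_s\mathbf a(s)$. We claim that $\mathbf b\in\langle T_x\rangle$ for a rational set $T_x$ of at most $d$ points.

This is clear if some $c_s$ is zero. Otherwise, write the Lagrange polynomials of $T$ as $\ell_s(t)=\omega_s\prod_{s'\ne s}(t-s')$ and put $\gamma_s=c_s/\omega_s$. For distinct $s_1,s_2\in T$, let $t^*\in\mathbb P^1$ solve
$$\gamma_{s_1}(t-s_1)=\gamma_{s_2}(t-s_2).$$
If two neighbours in $T$ have values $\gamma_s$ of opposite sign, choose them. Then $t^*$ lies strictly between them. If all signs agree, choose the smallest and the largest element of $T$. Then $t^*$ lies outside the closed interval between them. In both cases $t^*\notin T$, and the coordinates of $\mathbf a(t^*)$ at $s_1,s_2$ are proportional to $c_{s_1},c_{s_2}$. So we may take $T_x=(T\setminus\{s_1,s_2\})\cup\{t^*\}$.

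On each line, replace $\{x\}\times T$ by $\{x\}\times T_x$. This shrinks the direct summand $\mathbf a(x)\otimes V_1$ of $G$ to $\mathbf a(x)\otimes\langle T_x\rangle$. The latter has no harmonics besides $\{x\}\times T_x$, because $|T_x|\le d$. The resulting set is clean, and its span contains $\mathbf u$.

For general $k$, apply this step to the partial sums of $\mathbf u$, one mode at a time. There are $k$ rounds. Each new generator or coefficient depends on one set $T_i$ and at most three old coefficients, so a round multiplies the largest bit size by at most $I^{O(1)}$. The total growth is $I^{O(k)}$. ∎

### B. From clean sets to a single direction

Write $\infty^n=(\infty,\dots,\infty)\in\Omega_n$, where $n\ge1$.

**Lemma IV.2.** *For every nonzero rational $\mathbf u\in V_n$ there are clean rational sets $Z',Z''\subset\Omega_{2n}$ with*
$$\langle Z'\rangle\cap\langle Z''\rangle=\mathbb C\,\mathbf u\otimes\mathbf a(\infty^n).$$
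*They can be computed in time polynomial in $I^n$ and the bit size of $\mathbf u$.*

*Proof.* Call a form $\prod_iq_i(t_i)$ *split* if every $q_i$ has $d$ distinct roots in $\mathbb Q\cup\{\infty\}$. We first find split forms whose common kernel is $\mathbb C\mathbf u$.

We choose integer sets $T_1,\dots,T_n$ of size $I$ such that
$$\Big(\prod_i\prod_{s\in M_i}(t_i-s)\Big)(\mathbf u)\ne0\tag{4}$$
whenever each $M_i$ is a multiset of $d$ elements of $T_i$, with at most one repetition in total. There are at most $nI^{n+3}$ such patterns.

Select the $nI$ integers one at a time. For each pattern, maintain that $\mathbf u$ is not annihilated by all multiples of the product of the factors selected so far. Suppose that the next value $s$ enters a pattern with multiplicity $e\le2$. Any $e+1$ distinct powers $(t_i-s)^e$ span the polynomials of degree at most $e$ in $t_i$. So this pattern excludes at most $e$ values of $s$, and a search among polynomially many integers succeeds.

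For $p\in T_1\times\dots\times T_n$ put
$$f_p=\prod_i\prod_{s\in T_i\setminus\{p_i\}}(t_i-s).$$
These forms are a basis, and $f_p(\mathbf u)\ne0$. If $p$ and $p'$ differ only in mode $i$, then
$$f_{p'}(\mathbf u)f_p-f_p(\mathbf u)f_{p'}\tag{5}$$
annihilates $\mathbf u$. It equals the common factor of $f_p$ and $f_{p'}$ times a nonzero linear form in $t_i$. By (4) it has no repeated root, so it is split. Take the forms (5) along the $I^n-1$ edges of a spanning tree of the grid. On their common kernel the ratio $f_p(\mathbf v)/f_p(\mathbf u)$ does not depend on $p$. That kernel is therefore $\mathbb C\mathbf u$.

For each of these forms $f$, add one further rational value to its roots in every mode. On the resulting grid, $f$ is nonzero at exactly one point, so the coefficient of $\mathbf u$ at that point is zero. Apply Lemma IV.1 over $\Omega_0$, with the empty set at that point. It gives a clean set $Z_f$ with $\mathbf u\in\langle Z_f\rangle\subset\ker f$. Thus $\bigcap_f\langle Z_f\rangle=\mathbb C\mathbf u$.

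Repeat one of these sets and index them as $Z_s$, $s\in[I]^n$. Let $G=\bigoplus_s\langle Z_s\rangle\otimes\mathbf a(s)$. All coordinates of $\mathbf a(\infty^n)$ in the basis $\{\mathbf a(s)\}$ are nonzero. Hence $\mathbf v\otimes\mathbf a(\infty^n)\in G$ if and only if $\mathbf v\in\mathbb C\mathbf u$. Obtain $Z'$ by applying Lemma IV.1 to $\mathbf u\otimes\mathbf a(\infty^n)\in G$, and take $Z''=Z_f\times\{\infty^n\}$ for any one $f$. ∎

### C. From single directions to a subspace

**Theorem IV.3.** *Let $U\subset V_n$ be given by a rational basis none of whose members is a harmonic. Put $o=\infty^{5n+5}$. In time polynomial in $I^n$ and the bit size of the basis, one can compute a rational set $Z\subset\Omega_{6n+5}$, disjoint from $\Omega_n\times\{o\}$, with the following properties.*

*(i) The harmonics of $Z$ are independent.*

*(ii) $\langle Z\rangle\cap(V_n\otimes\mathbf a(o))=U\otimes\mathbf a(o)$.*

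*(iii) For every subspace $U'$ with $U\subset U'\subset V_n$, the harmonics in $\langle Z\rangle+U'\otimes\mathbf a(o)$ are exactly the points of $Z$ and the points $(x,o)$ with $\mathbf a(x)\in U'$.*

The construction gives each basis vector its own curve. We place the two sets of Lemma IV.2 along this curve, so that only their common direction extends to all its points. The curves meet at infinity, where these directions add up to $U$.

*Proof.*

*1) Construction:* Let $k=n+1$ and $\Lambda=\{0,\dots,d\}^k$. Label the basis vectors as $\mathbf u_\lambda$, using distinct $\lambda\in\Lambda$ whose digit sum is divisible by $I$. There are $I^n$ such labels, and no two differ in exactly one digit.

Put $\tilde{\mathbf u}_\lambda=\mathbf u_\lambda\otimes\mathbf a(\infty^n)$ and $\tilde U=U\otimes\mathbf a(\infty^n)$. Let $Z'_\lambda,Z''_\lambda$ be the sets of Lemma IV.2. For unused labels, let these sets be empty and let $\tilde{\mathbf u}_\lambda=0$.

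In $4k+1$ further modes consider the curves
$$y_\lambda(t)=(t+\lambda_1,\dots,t+\lambda_k,\ \underbrace{t,\dots,t}_{k},\ \underbrace{t,\dots,t}_{2k+1}),\qquad t\in\mathbb P^1 .$$
Each is defined by bilinear equations. Any two meet only in $y_\infty=\infty^{4k+1}$. Each is a rational normal curve of degree $(4k+1)d$. Its points with parameter in $S=[(4k+1)d+1]$ therefore form a basis of its span.

Split $S$ into parts $S'$ and $S''$ of size at most $(2k+1)d$ each, and define
$$Z=\bigcup_\lambda\Big(\big(Z'_\lambda\times y_\lambda(S')\big)\cup\big(Z''_\lambda\times y_\lambda(S'')\big)\Big).$$
The span $\langle Z\rangle$ contains $\tilde{\mathbf u}_\lambda\otimes\mathbf a(y_\lambda(s))$ for every $s\in S$. It therefore contains $\tilde{\mathbf u}_\lambda\otimes\mathbf a(y_\infty)$, which shows that $U\otimes\mathbf a(o)\subset\langle Z\rangle$.

Every element of $\langle Z\rangle+V_n\otimes\mathbf a(o)$ can now be written as
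$$\mathbf g=\sum_{\lambda\in\Lambda}\sum_{s\in S}\mathbf v_{\lambda,s}\otimes\mathbf a(y_\lambda(s))+\mathbf u'\otimes\mathbf a(y_\infty),\tag{6}$$
where
$$\mathbf v_{\lambda,s}\in\langle Z'_\lambda\rangle\ \ (s\in S'),\qquad \mathbf v_{\lambda,s}\in\langle Z''_\lambda\rangle\ \ (s\in S''),\tag{7}$$
and where $\mathbf u'\in V_n\otimes\mathbf a(\infty^n)$ is either zero or outside $\tilde U$.

*2) Separating the curves:* Denote the first two groups of new coordinates by $w_i$ and $w'_i$. The form
$$\phi_\lambda=\prod_{i=1}^k\ \prod_{\mu\in\{0,\dots,d\}\setminus\{\lambda_i\}}\frac{w_i-w'_i-\mu}{\lambda_i-\mu}$$
has degree $d$ in each of them. It equals 1 at the finite points of curve $\lambda$. It vanishes on the other curves and at $y_\infty$. On the diagonal of the last $2k+1$ modes, the available forms restrict to all binary forms $\psi$ of degree $(2k+1)d$. Contracting (6) with $\phi_\lambda\psi$ gives $\sum_s\psi(s)\mathbf v_{\lambda,s}$.

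We use the following observation. Fix $\lambda$ and $t\in\mathbb P^1$. Suppose that vectors $\mathbf v_s$, $s\in S\cup\{t\}$, satisfy $\sum_s\psi(s)\mathbf v_s=0$ for all $\psi$, and satisfy (7) for $s\ne t$. Then
$$\mathbf v_s\in\mathbb C\tilde{\mathbf u}_\lambda\quad\text{for all }s.\tag{8}$$
Indeed, modulo $\langle Z'_\lambda\rangle$ the relation is supported on $S''\cup\{t\}$. This set has at most $(2k+1)d+1$ points, so interpolation puts every $\mathbf v_s$ in $\langle Z'_\lambda\rangle$. The same argument puts it in $\langle Z''_\lambda\rangle$.

*3) Independence:* Suppose that $\mathbf g=0$ and that (7) holds, except possibly at one value of $s$. By (8), equation (6) takes the form
$$\mathbf g=\sum_{\lambda\text{ used}}\tilde{\mathbf u}_\lambda\otimes\mathbf g_\lambda+\mathbf u'\otimes\mathbf a(y_\infty),\tag{9}$$
with $\mathbf g_\lambda$ in the span of curve $\lambda$. The vectors $\tilde{\mathbf u}_\lambda$ in (9), together with $\mathbf u'$ if it is nonzero, are independent. Hence $\mathbf u'=0$ and all $\mathbf g_\lambda=0$. Since $y_\lambda(S)$ is a basis, all $\mathbf v_{\lambda,s}$ vanish. This proves (i) and (ii).

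*4) Harmonics:* Suppose that $\mathbf g=\mathbf a(x)\otimes\mathbf a(y)$, with $x\in\Omega_{2n}$. Then $\mathbf a(y)$ lies in the span of the curves. So the last $3k+1$ coordinates of $y$ have a common value $t$.

First let $t\in S$. Lagrange interpolation in the first $k$ coordinates gives
$$\mathbf a(y)=\sum_\lambda\phi_\lambda(y)\,\mathbf a(y_\lambda(t)).$$
Subtract $\mathbf a(x)\otimes\mathbf a(y)$ from (6) and apply step 3. We find that $\mathbf v_{\lambda,t}=\phi_\lambda(y)\mathbf a(x)$ for all $\lambda$. In particular, every label with $\phi_\lambda(y)\ne0$ is used. These labels form a product of sets, each a singleton or all of $\{0,\dots,d\}$. By the choice of the used labels, there is only one such $\lambda$. Thus $y=y_\lambda(t)$. Since $Z'_\lambda$ and $Z''_\lambda$ are clean, $(x,y)\in Z$.

Now let $t\notin S$. Contraction gives
$$\sum_{s\in S}\psi(s)\mathbf v_{\lambda,s}=\psi(t)\phi_\lambda(y)\mathbf a(x).$$
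So (8) applies, and $\mathbf g$ has the form (9). It follows that $x\in\Omega_n\times\{\infty^n\}$.

If $\mathbf u'\ne0$, reducing the first factor modulo $\tilde U$ shows that $y=y_\infty$. If $\mathbf u'=0$, then $\mathbf a(x)=\sum\xi_\lambda\tilde{\mathbf u}_\lambda$ and $\mathbf g_\lambda=\xi_\lambda\mathbf a(y)$. No $\tilde{\mathbf u}_\lambda$ is a harmonic, so at least two $\xi_\lambda$ are nonzero. Then $y$ satisfies the bilinear equations of two different curves, and again $y=y_\infty$.

Every harmonic in $\langle Z\rangle+V_n\otimes\mathbf a(o)$ thus lies in $Z$ or in $\Omega_n\times\{o\}$. Together with (ii), this proves (iii). ∎

## V. Lower Bounds for MHR

### A. Time

Let $\Gamma$ be a graph on $[m]\times[m]$, with $m\ge2$. On $\Omega_{2m}$, with coordinates $t_i$ and $t'_i$, consider the equations
$$t'_i=t_i\quad(i\in[m]),\qquad\prod_{i=1}^m(t_i-s)=0\quad(s\in[m]).\tag{10}$$
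For every nonadjacent pair $(i,s)$, $(j,s')$ with $i\ne j$, add
$$\prod_{l\ne i}(t_l-s)\prod_{l\ne j}(t'_l-s')=0.\tag{11}$$
All these forms have degree at most one in each coordinate. Equations (10) force $t=t'$ to list a permutation $\pi$ of $[m]$. Given this, (11) says that $\pi(i)\ne s$ or $\pi(j)\ne s'$. The harmonics in the solution space $U_\Gamma\subset V_{2m}$ are therefore the points $(\pi,\pi)$ for which $\pi$ is a permutation clique.

**Theorem V.1.** *Let $I=I(N)\ge2$ be computable in time polynomial in $N$, with $I=N^{o(1)}$. For instance, $I$ may be any constant. Consider grids with $I$ samples in every mode. In both models the following hold.*

*(a) Under ETH, uniqueness of a given decomposition (3) cannot be decided in time $N^{o(N)}L^{O(1)}$, even if $\mathbf C$ is the identity and all given generators have unit norm. The same is true for condition (34) of [1].*

*(b) Under randomized ETH, no algorithm with this running time computes the generators within $N^{-2}$ for every $\mathbf X$ that has a unique decomposition (3).*

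*Proof.* Given $\Gamma$, put $N=12m+5$. The constructions below take time $I^{O(m)}=m^{o(m)}$.

(a) Compute a rational basis of $U_\Gamma$. If it is empty, there is no permutation clique. If one of its members is a harmonic, there is one. Otherwise apply Theorem IV.3 with $U'=U=U_\Gamma$, followed by (2).

We obtain independent harmonics with unit norm generators in $\mathbb Q(\mathrm i)$. Their spurious harmonics correspond to the permutation cliques, and they too have unit norm generators. By Lemma II.1, uniqueness in either model is equivalent to the absence of a permutation clique. So is cleanness. Theorem II.4 gives the claim.

(b) First suppose that $\Gamma$ has exactly one permutation clique $\pi$. Let $U$ consist of the vectors in $U_\Gamma$ whose first entry is zero. It contains no harmonic and has codimension one in $U_\Gamma$. Apply Theorem IV.3 to $U$. Let the columns of $\mathbf X$ be a rational basis of $\langle Z\rangle+U_\Gamma\otimes\mathbf a(o)$, and apply the automorphism induced by (2). This matrix is computed without knowing $\pi$.

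Its column space has dimension $|Z|+1$. Before the change (2), its harmonics are exactly $Z$ and $(\pi,\pi,o)$, and these are independent. Hence $\mathbf X$ has a unique decomposition with invertible $\mathbf C$. Under (2) the values $1,\dots,m$ are at least $2/(1+m^2)$ apart. Rounding the first $m$ generators of each computed harmonic therefore gives a list that contains $\pi$. We check each candidate in $\Gamma$.

For a general graph we isolate one solution, following the idea of [16], [17]. For each $i$, choose $b_i$ uniformly in $[\lceil\log_2m\rceil+1]$, and keep each vertex $(i,s)$ independently with probability $2^{-b_i}$. Remove all edges at the other vertices.

Suppose that the solutions surviving the first $i-1$ rows take $q\ge1$ different values $\pi(i)$. With probability $\Omega(1/\log m)$ we have $2q\le2^{b_i}<4q$. In that event, exactly one of the $q$ values is kept with probability at least $3/16$. If a solution exists, exactly one therefore survives with probability at least $(c/\log m)^m=m^{-o(m)}$, for an absolute constant $c>0$.

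Repeat the whole procedure $m^{o(m)}$ times, stopping each run at the assumed time bound. This finds a permutation clique with probability at least $2/3$ if there is one, and never reports a false one. That contradicts the randomized form of Theorem II.4. ∎

For fixed $I$ we have $N^N=D^{\Theta(\log\log D)}$. Under ETH, MHR uniqueness on such grids is thus not decidable in polynomial time. By Theorem III.1 it is not NP-hard or coNP-hard either, since ETH rules out a quasi-polynomial algorithm for 3-SAT.

### B. Size of rank conditions

The results in this subsection use no complexity hypothesis.

**Lemma V.2.** *Let $m\ge1$ and $N\ge6m+17$. There is a family $Z(\tau)\subset\Omega_N$, $\tau\in\mathbb P^1$, of independent harmonics in which one coordinate of one point equals $\tau$ and all other coordinates are fixed and rational. For $m!$ rational values of $\tau$ it has exactly one spurious harmonic, which is rational. For all other values it is clean.*

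*Proof.* Let $U_0\subset V_m$ be the solution space of the equations $\prod_i(t_i-s)=0$, $s\in[m]$. Its harmonics are the permutations $\pi$. Put $\eta=\sum_i(m+1)^it_i$. The numbers $\tau_\pi=\eta(\pi)$ are distinct. The polynomials $1,\eta,\dots,\eta^d$ define a linear map $\Theta:V_m\to V_1$ with $\Theta\mathbf a(\pi)=\mathbf a(\tau_\pi)$.

In $m+2$ modes, let $x(\tau)=(\tau,0,\dots,0,1,1)$ and
$$U=\{\mathbf u\otimes\mathbf a(0,0)+\Theta\mathbf u\otimes\mathbf a(0,\dots,0,1,1):\mathbf u\in U_0\}.$$
Consider a harmonic in $U'=U+\mathbb C\mathbf a(x(\tau))$. Its last two coordinates are $(0,0)$ or $(1,1)$, because these two points form a clean set.

If they are $(1,1)$, then $\mathbf u=0$ and the harmonic is $x(\tau)$. If they are $(0,0)$, then $\mathbf u$ is a nonzero multiple of some $\mathbf a(\pi)$, and the second summand must cancel against a nonzero multiple of $\mathbf a(x(\tau))$. This is possible exactly when $\tau=\tau_\pi$. In particular, $U$ itself contains no harmonic.

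Apply Theorem IV.3 to $U$ and put $Z(\tau)=Z\cup\{(x(\tau),o)\}$. This uses $6m+17$ modes. Append coordinates equal to 0 to reach $N$ modes. ∎

We now transfer these $m!$ exceptional values to generic configurations at the bound (1).

**Theorem V.3.** *Let all modes have $I\ge2$ samples, and let $N\ge24$, $R=D-N-1$ and $m=\lfloor N/6\rfloor-3$. Let $P$ be a nonzero polynomial in the $NR$ generators such that $P\ne0$ implies uniqueness of (3) in the damped model. Then $P$ has degree at least $m!$ in each generator.*

*In particular, consider any condition on the ranks of matrices with $K$ columns in total, whose entries are polynomials of degree at most $e$ in each generator. If the condition is sufficient for uniqueness in the damped model and holds generically for this $R$, then $Ke\ge m!$.*

*Proof.*

*1) Adding generic harmonics:* Since $N\ge6m+18$, we may take the family of Lemma V.2 inside $\Omega_{N-1}\times\{0\}$. Its size $R_0$ is at most $D/2\le R$. Fix $\tau$ and write $\langle Z(\tau)\rangle=U_1\otimes\mathbf a(0)$. The space $U_1$ contains finitely many harmonics, so $U_1\ne V_{N-1}$.

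Project the harmonics outside $\langle Z(\tau)\rangle$ to $\mathbb P(V_N/\langle Z(\tau)\rangle)$, and let $Y$ be the closure of the image. We show that a point $(x,t)$ with $t\ne0$ and $\mathbf a(x)\notin U_1$ is alone in its fibre. Suppose that
$$\mathbf a(x')\otimes\mathbf a(t')-\kappa\,\mathbf a(x)\otimes\mathbf a(t)\in U_1\otimes\mathbf a(0),\qquad\kappa\ne0 .$$
Reducing the last factor modulo $\mathbf a(0)$ gives $x'=x$. Then $\mathbf a(x)\notin U_1$ forces $\mathbf a(t')=\kappa\mathbf a(t)$, so $t'=t$.

The codimension of $Y$ is $D-R_0-1-N=R-R_0$. By Theorem II.3, adding a generic set $Q$ of $R-R_0$ points preserves independence and creates no new spurious harmonic.

This holds for every fixed $\tau$. The pairs $(\tau,Q)$ for which $Z(\tau)\cup Q$ is a clean set of $R$ points thus form a dense constructible set, which contains a nonempty open set. We can therefore fix one generic $Q$ with two properties:

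- $Z(\tau)\cup Q$ is clean for all but finitely many $\tau$.
- For each $\pi$, the set $Z(\tau_\pi)\cup Q$ is independent and has exactly one spurious harmonic $p_\pi$.

Apply (2), so that all fixed points and all $p_\pi$ have finite coordinates. Let $\zeta$ be the varying generator, and let $\zeta_\pi$ be the image of $\tau_\pi$. Collect the other generators in $\theta\in\mathbb C^{NR-1}$, with present value $\theta_0$.

*2) The exceptional values persist:* Let $\mathcal J$ be the set of triples $(\theta,\zeta,p)$, with $p\in\mathbb C^N$, for which the $D\times(R+1)$ matrix $[\mathbf A,\mathbf a(p)]$ has rank at most $R$. By the codimension bound for determinantal loci, every component of $\mathcal J$ has codimension at most $D-R=N+1$. Its dimension is thus at least $NR-1$.

Near $(\theta_0,\zeta_\pi,p_\pi)$, the matrix $\mathbf A$ has full column rank and $p$ differs from its $R$ points. Membership of $\mathcal J$ there means that $p$ is spurious. By step 1, the point $(\theta_0,\zeta_\pi,p_\pi)$ is isolated in the fibre of $\mathcal J$ over $\theta_0$.

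A holomorphic map to $\mathbb C^k$ from an analytic set of local dimension at least $k$ is open at every point that is isolated in its fibre. This is the open mapping theorem for finite maps [18, Ch. 3]. Hence, for every $\theta$ close to $\theta_0$, there is a value of $\zeta$ close to each $\zeta_\pi$ at which uniqueness fails.

Choose such a $\theta$ with $P(\theta,\cdot)\not\equiv0$. This polynomial in $\zeta$ has at least $m!$ distinct roots. Permuting the modes and the harmonics gives the same bound for every generator.

*3) Rank conditions:* In each matrix choose a nonzero minor whose order is the generic rank. Let $P$ be the product of these minors. Where $P\ne0$, all ranks take their generic values, so the condition holds. The degree of $P$ in each generator is at most $Ke$. ∎

Uniqueness is generic under (1). Theorem V.3 therefore applies to every rank condition of this type that is necessary and sufficient.

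## VI. Discussion

### A. Relation to earlier work

The condition $\dim E=R$ in Theorem III.2 has $K\le(N+1)^ND$ and $e\le d$. Checking the rank of $\mathbf A$ adds $R$ columns. For fixed $I$, the least value of $Ke$ that reaches (1) is thus $N^{\Theta(N)}$. In particular, no modification of condition (35) of [1] with size and degree polynomial in $D$ reaches (1) for all $N$.

The space $E$ is the null space of a Macaulay matrix. Such spaces are standard in polynomial system solving [19] and have been used for CPD in [5]. Vanderstukken and De Lathauwer [20] use them to cast polynomial systems as MHR problems. There the harmonics are the unknown roots, and the grid must be large enough to separate all of them. In Theorem IV.3 the harmonics are known, the roots appear as spurious harmonics, and the grid has polynomial size.

The variety of harmonics has degree $N!\prod_nd_n$. The double point formula for inner projections [21] accordingly suggests a factorial in Theorem V.3. That formula counts multiplicities, whereas $P$ need only vanish on a set. Lemma V.2 supplies distinct points and avoids this difficulty.

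### B. Product states of qubits

For $I=2$ the harmonics are the product vectors of $N$ qubits. In this case the encoding (10)–(11) can be made stable, which gives a further consequence. Here $\epsilon$ is a tolerance, written in binary as part of the input.

**Corollary VI.1.** *Let $D=2^N$. Each of the following problems can be solved in time $N^{O(N)}L^{O(1)}$ and, under ETH, not in time $N^{o(N)}L^{O(1)}$.*

*(a) Given a Hermitian $D\times D$ matrix $\mathbf H$, compute within $\epsilon$ the minimum of $\mathbf x^H\mathbf H\mathbf x$ over unit product vectors.*

*(b) Decide weak membership, with tolerance $\epsilon$, in the set of fully separable $N$-qubit density matrices.*

*In (a), the lower bound holds already for $\|\mathbf H\|\le1$ and $\epsilon=D^{-c}$, with an absolute constant $c$.*

*Proof.* The upper bound in (a) follows from Theorem II.2 by bisection. The objective has degree $2N$ in $4N$ real variables, and the unit norm constraints can be combined into one sum of squares.

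For the lower bound take $N=2m$. In (10)–(11), replace each value $s$ by $\omega^s$, where $\omega=e^{2\pi\mathrm i/m}$. On unit factors $(\alpha_i,\beta_i)$ and $(\alpha_i',\beta_i')$, the sum of the squared moduli of all these forms equals $\mathbf x^H\mathbf H\mathbf x$, for a matrix with $\|\mathbf H\|\le2^{O(m)}$. A permutation clique gives the value zero.

Conversely, suppose that all forms have modulus at most $\rho=2^{-c'm}$, with $c'$ a large constant. Write
$$q(\lambda)=\prod_i(\beta_i-\lambda\alpha_i)=\kappa(\lambda^m-1)+r(\lambda),\qquad\deg r<m .$$
By Parseval's identity, the coefficient vector of $r$ has norm at most $\rho$. The coefficient norm of $q$ is at least its Mahler measure $\prod_i\max(|\alpha_i|,|\beta_i|)\ge2^{-m/2}$. Hence $|\kappa|\ge2^{-m/2-1}$.

By Rouché's theorem, there is a permutation $\pi$ such that each $\beta_i/\alpha_i$ lies within $2^{O(m)}\rho$ of $\omega^{\pi(i)}$. The first equations in (10) give the same for $\beta_i'/\alpha_i'$. At the exact permutation, a violated form (11) has modulus $m^22^{1-m}$. The perturbation changes this by at most $2^{O(m)}\rho$, so $\pi$ must be a permutation clique. Scaling and rounding $\mathbf H$ proves (a).

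The separable states form a convex body that contains a ball of radius $2^{-O(N)}$ around the maximally mixed state [22]. For such a body, weak membership and weak linear optimization reduce to each other in polynomial time [23, Ch. 4]. This proves (b). ∎

Passing from optimization to membership in this way is due to Gurvits [24], who used it for bipartite separability. A quasi-polynomial classification of a similar kind for stabilizer states is given in [25].

### C. Limitations

The MHR results assume exact data and an amplitude matrix of full column rank. The lower bounds become effective only for large $N$, and they match the upper bounds only up to a constant in the exponent. Theorem V.1 is a worst-case statement, and we do not claim that its instances are well conditioned. Theorem V.3 concerns the endpoint $R=D-N-1$. It does not exclude small tests that succeed generically for fewer harmonics.

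## VII. Conclusion

For amplitudes of full column rank, MHR uniqueness can be decided exactly in time $N^{O(N)}L^{O(1)}$, and one rank condition reaches the generic bound. Both have polynomial cost when $N$ is fixed or all modes have at least $N^\epsilon$ samples. With a fixed number of samples per mode and growing $N$, a factor $N^{\Theta(N)}$ is unavoidable. This holds under ETH for algorithms that decide uniqueness, and unconditionally for polynomial rank conditions that reach the generic bound in the damped model.
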